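# Arbitrary Error Curves and the Overclustering Threshold of Clustered Support Vector Machines with Exact K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustered support vector machine (CSVM) splits the data into $k$ groups by K-means and fits coupled linear classifiers to the groups. Its accuracy has been reported to be stable in $k$. We ask how much of this stability can be guaranteed when K-means is solved exactly. First, every sequence of values in $[0,1/2]$ is, to any precision, the large-sample error curve of CSVM over $k=2,\dots,K$. The example has dimension $O(K^2)$ and clusters of equal probability, and no choice of regularization does better. Second, every curve occurs to precision $\epsilon$ already in the plane, on a window of values of $k$ of relative length $\Theta(\epsilon)$. Third, for balanced optimal clusterings in $\mathbb R^d$, we determine how many clusters ensure that the best cellwise affine classifier is within $\epsilon$ of what it achieved with $k$ clusters. For fixed $k\ge2$, $\epsilon<1/2$ and balance, this number is $(\Theta(d))^{d/2}$.

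## 1 Introduction

A common way to classify nonlinear data is to partition the input space and learn a linear rule in each part. The clustered support vector machine of Gu and Han [9] obtains the partition from K-means and pulls the local weight vectors toward a shared one. The user must choose the number of clusters $k$. In Section 4.5 of [9], accuracy varies little over $k\in\{2,5,\dots,20\}$ on five of six benchmarks. The authors credit the global regularization, and they interpret their generalization bound as saying that CSVM is stable in $k$ when $2\le k\ll n$. A guarantee of this kind would make model selection easy. One might at least expect that, with unlimited data, extra clusters do little harm.

In this paper, we show how far such a guarantee can go. Throughout, K-means returns a global optimum, and we call a clustering balanced if no cell has more than a constant times the average probability.

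- **Every error curve occurs** (Theorem 2). The large-sample errors at $k=2,\dots,K$ can be prescribed separately in $[0,1/2]$, to any precision, in dimension $O(K^2)$. For instance, CSVM can be almost perfect when $k$ is prime and at chance otherwise.
- **Two dimensions suffice on a window** (Theorem 3). In the plane, with balanced clusters, the errors can be prescribed to precision $\epsilon$ on windows $[k_0,(1+\Theta(\epsilon))k_0)$ with $k_0$ arbitrarily large.
- **Overclustering becomes safe at a superexponential threshold** (Theorems 4–6). A balanced optimal partition with enough cells nearly refines any balanced optimal partition with $k$ cells, so it supports an almost equally good classifier. For fixed $k\ge 2$, tolerance and balance, the required number of cells lies between $(\kappa_1d)^{d/2}$ and $(\kappa_2d)^{d/2}$ for large $d$ and constants $\kappa_1,\kappa_2>0$.

These are worst-case statements, and they do not contradict the experiments of [9]. Our examples use very small margins, and we give no polynomial bound on the sample size at which their curves appear.

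Section 2 discusses earlier work. Section 3 defines the model and states the results, and Section 4 proves them. Section 5 concludes.

## 2 Related Work

Three lines of work are close to ours.

The first analyzes piecewise predictors. Dekel and Shamir [7] learn the regions together with the predictors. Blaschzyk and Steinwart [4] prove rates for localized SVMs under margin conditions, and Köhler and Christmann [11] study how these machines respond to small changes of the regions. In our setting the regions are dictated by the K-means objective, and one more center can change them completely.

The second constructs irregular risk curves. Loog, Viering and Mey [13] show that risk can increase with the sample size. Chen, Min, Belkin and Karbasi [5] prescribe the ascents and descents of overparameterized linear regression as features are added, and the form of our question comes from their work. Their effect occurs at a fixed sample size. Ours persists as $n\to\infty$, and we prescribe the values of the curve as well as its directions.

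The third starts from the fact that optimal clusterings for different $k$ need not be nested [6, 12]. The price of hierarchy measures how much clustering cost is lost by insisting on nestedness [1, 15]. Classification depends instead on the probability mass on which two partitions disagree. We are not aware of an earlier universality theorem or refinement threshold for this quantity.

Several tools are borrowed. We use the spectral form of K-means [18], its consistency [16, 3], and the exchange of one center for another [10]. Exchange and packing arguments are also combined in [19], to bound the overlap of cluster balls in one optimal solution. Chains of two-state gadgets appear in the hardness proof for planar K-means [14], and geometrically spread scales appear in lower bounds for intersections of halfspaces [17].

## 3 Error Curves of Clustered Support Vector Machines

Bold lower case letters denote vectors, and $\|\cdot\|$ is the Euclidean norm. The pair $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$ is random and $\mathbf x$ is bounded. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$ and set $\operatorname{sgn}0=1$.

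### 3.1 The Model

A *$k$-codebook* is a tuple $c=(\mathbf c_1,\dots,\mathbf c_k)$ of centers. Let $C_1,\dots,C_k$ be its Voronoi cells, with ties broken by index, and let $c(\mathbf x)$ be the center of the cell containing $\mathbf x$. The codebook is *optimal* if it minimizes
$$\Phi(c)=\mathbb E\|\mathbf x-c(\mathbf x)\|^2 .$$
It is *$\beta$-balanced*, for $\beta\ge1$, if every cell has probability at most $\beta/k$.

Whenever we discuss an optimal $k$-codebook, the support is assumed to have at least $k$ points. The centers are then distinct, each is the mean of a cell of positive probability, and the cell boundaries have probability zero [8, Theorems 4.1 and 4.2].

For a function $f$, let $\operatorname{err}(f)=\mathbb P(\operatorname{sgn}f(\mathbf x)\ne y)$. Define
$$\operatorname{err}^*(c)=\inf\{\operatorname{err}(f): f\text{ is affine on each cell of }c\}.$$

Given $n$ independent examples, CSVM computes a codebook $\hat c$ that is optimal for the empirical distribution. With $\bar{\mathbf x}=(\mathbf x,1)$, it then minimizes
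$$\frac\lambda2\|\mathbf w\|^2+\frac12\sum_{l=1}^k\|\mathbf w_l-\mathbf w\|^2+C\sum_{l=1}^k\sum_{i:\,\mathbf x_i\in C_l}(1-y_i\mathbf w_l^\top\bar{\mathbf x}_i)_+ . \tag{1}$$
Its output $\hat f$ equals $\mathbf w_l^\top\bar{\mathbf x}$ on $C_l$.

**Definition 1.** *A distribution realizes the value $a$ at $k$ within $\epsilon$ if both of the following hold.*

*(a) Every optimal $k$-codebook $c$ satisfies $|\operatorname{err}^*(c)-a|\le\epsilon$.*

*(b) Fix $\lambda>0$, and let $C=C(n)$ satisfy $C\to0$ and $nC\to\infty$. With probability tending to one as $n\to\infty$, every empirically optimal $k$-codebook $\hat c$ satisfies*
$$a-\epsilon\le\operatorname{err}^*(\hat c)\le\operatorname{err}(\hat f)\le a+\epsilon .$$

The lower bound in (b) applies to every cellwise affine classifier. It therefore covers all choices of $\lambda$ and $C$, and any other way of coupling the clusters.

### 3.2 Arbitrary Error Curves

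**Theorem 2.** *Let $K\ge2$, $\epsilon>0$ and $a_2,\dots,a_K\in[0,1/2]$. There is a distribution in dimension $(K-1)(K+4)/2$ that realizes $a_k$ at $k$ within $\epsilon$ for all $2\le k\le K$. For each such $k$, the optimal partition is unique up to null sets and its cells have probability $1/k$. These $K-1$ partitions are mutually independent.*

For $K=20$ the dimension is 228. In that dimension, CSVM can be at chance on the whole grid used in [9] and almost perfect at any chosen value between the grid points. A generalization bound cannot exclude this, because it compares test and training error at one value of $k$.

**Theorem 3.** *Let $0<\epsilon<1$, $M=\lceil1/\epsilon\rceil$, $L\ge1$ and $a_0,\dots,a_{L-1}\in[0,1/2]$. There is a distribution in the plane that realizes $a_j$ at $k=3ML+j$ within $\epsilon$ for all $0\le j<L$. All its optimal codebooks of these sizes are 4-balanced.*

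### 3.3 The Overclustering Threshold

In a given dimension, some monotonicity returns when the two numbers of clusters are far apart.

**Theorem 4.** *Let $c$ and $c'$ be $\beta$-balanced optimal codebooks of sizes $k'\!\ge k\ge2$, with $c$ of size $k$, for the same distribution in $\mathbb R^d$. Put $r=\min(d,k-1)$. Then*
$$\operatorname{err}^*(c')-\operatorname{err}^*(c)\le\mathbb P\big(c(c'(\mathbf x))\ne c(\mathbf x)\big)\le2000\,r\,(\beta^2d)^{1/3}\Big(\frac{2\beta k}{k'}\Big)^{2/(3d)}. \tag{2}$$

No density, margin or separation assumption is needed.

**Theorem 5.** *Let $k\ge2$, $\epsilon>0$ and $m=d-k-1\ge1$. Suppose that the integer $k'$ satisfies*
$$m^2\le k'\le\frac14\Big(\frac m{10k}\Big)^{m/2}.$$
*There is a distribution in $\mathbb R^d$ that realizes $0$ at $k$ and $1/2$ at $k'$, both within $\epsilon$. Its optimal codebooks of both sizes are 1-balanced.*

Define $k^\star(d,k,\beta,\epsilon)$ as the least integer $\ge k$ with the following property. For every distribution in $\mathbb R^d$, every $k'\ge k^\star$, and all $\beta$-balanced optimal codebooks $c,c'$ of sizes $k,k'$, we have $\operatorname{err}^*(c')\le\operatorname{err}^*(c)+\epsilon$.

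**Theorem 6.** *Fix $k\ge2$, $\beta\ge1$ and $0<\epsilon<1/2$. There are $\kappa_1,\kappa_2>0$ such that, for all large $d$,*
$$(\kappa_1d)^{d/2}\le k^\star(d,k,\beta,\epsilon)\le(\kappa_2d)^{d/2}.$$

*Proof.* By Theorem 4,
$$k^\star\le\Big\lceil2\beta k\big[(2000r/\epsilon)^3\beta^2d\big]^{d/2}\Big\rceil, \tag{3}$$
and $r<k$. For the lower bound, apply Theorem 5 with precision $(1/2-\epsilon)/3$ and the largest admissible $k'$. Its logarithm is $\frac d2\log d-O(d)$. ∎

Since $r\le d$, inequality (3) also gives $k^\star/k\le e^{O(d\log d)}$ uniformly in $k$, for fixed $\beta,\epsilon$ and $d\ge2$. In the plane it gives $k^\star=O(k/\epsilon^3)$ for fixed $\beta$. Thus the window in Theorem 3 cannot have an unbounded ratio between its endpoints.

## 4 Constructions and Proofs

Each example starts from a random vector $\mathbf v$ with finitely many atoms, which determines the clusters. We then encode the label in a small perturbation of $\mathbf v$.

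### 4.1 Common Tools

Optimal codebooks of $\mathbf v$ correspond to partitions of its atoms with least within-cell variance. We use two formulas for this cost.

First, suppose the coordinates of $\mathbf v-\mathbb E\mathbf v$ are $\sigma_i\phi_i$, with the $\phi_i$ orthonormal in $L^2$. For a partition into at most $k$ cells, let $S$ be the space of mean-zero functions constant on the cells, and let $P_S$ be the orthogonal projection onto $S$. The cost is the total variance minus
$$\sum_i\sigma_i^2\|P_S\phi_i\|_{L^2}^2,\qquad\text{where}\quad\sum_i\|P_S\phi_i\|_{L^2}^2\le\dim S\le k-1. \tag{4}$$
The first inequality is an equality exactly when $S\subseteq\operatorname{span}\{\phi_i\}$.

Second, a cell of $s$ atoms of unit mass, at mutual distances at least 2, has cost
$$\frac1s\sum_{i<j}\|\mathbf v_i-\mathbf v_j\|^2\ge2(s-1). \tag{5}$$
Equality holds exactly when all these distances equal 2.

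**Lemma 7.** *Let $\mathbf v$ have finitely many atoms, at least $k$ in number. There is $\delta_0>0$ such that, whenever $\|\mathbf x-\mathbf v\|\le\delta_0$ almost surely, the following holds. For every optimal $k$-codebook of $\mathbf x$ there is an optimal $k$-codebook of $\mathbf v$ such that the cell index of $\mathbf x$ under the former equals that of $\mathbf v$ under the latter, almost surely. With probability tending to one, the same holds for every empirically optimal $k$-codebook of $\mathbf x$.*

*Proof.* The vector $\mathbf v$ has finitely many optimal codebooks, and its atoms lie in the interiors of their cells. Hence, for some $\rho>0$, moving the centers and the atoms by at most $\rho$ changes no cell index.

All codebooks in question have their centers in a fixed ball. (The sample has at least $k$ distinct points with probability tending to one.) On this compact set of codebooks, and outside the $\rho$-neighborhoods of the optimal ones, the cost for $\mathbf v$ exceeds its minimum by a positive constant. The costs for $\mathbf x$ and $\mathbf v$ differ by $O(\delta_0)$ uniformly, and the empirical cost converges uniformly in probability to the cost for $\mathbf x$. It suffices to take $\delta_0\le\rho$ small enough. ∎

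In all constructions, $y$ is a uniform sign and $\log R$ is uniform on $[-\Lambda,0]$. They are independent of each other and of all other underlying variables. The next lemma shows that an XOR pattern spread over many scales defeats every halfspace.

**Lemma 8.** *Let $\mathbf u$ be bounded with a bounded density. Let $\boldsymbol\theta$ be bounded, with the same law as $-\boldsymbol\theta$, and possibly dependent on $\mathbf u$. For every affine $g$,*
$$\mathbb E[y\,g(\mathbf u,yR\boldsymbol\theta)]=0,\qquad\big|\mathbb E[y\operatorname{sgn}g(\mathbf u,yR\boldsymbol\theta)]\big|\le\kappa/\Lambda,$$
*where $\kappa$ depends only on the law of $\mathbf u$.*

*Proof.* Write $g=h(\mathbf u)+yRt$, where $h$ is affine and $t=\mathbf b^\top\boldsymbol\theta$ is symmetric. The first expectation is $\mathbb ER\,\mathbb Et=0$.

Let $\operatorname{sign}$ denote the odd sign function. Averaging $y\operatorname{sgn}g$ over $y$ gives $\operatorname{sign}(t)\mathbf 1\{R|t|>|h(\mathbf u)|\}$ almost surely. If $h\equiv0$, this has mean zero. Otherwise, rescale $g$ so that the coefficient vector of $h$ has norm one. Averaging over $R$ gives
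$$\operatorname{sign}(t)\,\psi\big(\log|h(\mathbf u)|-\log|t|\big),\qquad\psi(z)=\mathbb P(\log R>z),$$
which we read as zero when $t=0$. The function $\psi$ is $1/\Lambda$-Lipschitz, and $\operatorname{sign}(t)\psi(-\log|t|)$ has mean zero. So the second expectation is at most $\mathbb E\big|\log|h(\mathbf u)|\big|/\Lambda$ in absolute value.

To bound this uniformly in $h$, suppose $\|\mathbf u\|\le B$ with $B\ge1$. Then $|h(\mathbf u)|\le B+1$. If the linear part of $h$ has norm at most $1/(4B)$, then $|h(\mathbf u)|\ge1/2$. Otherwise, the density bound gives $\mathbb P(|h(\mathbf u)|\le s)=O(s)$ uniformly in $h$. Either way, the expected absolute logarithm is bounded by a constant. ∎

**Lemma 9.** *Let $\mathbf v$ and $\mathbf x$ be as in Lemma 7, let $\eta>0$, and let $A$ be an event. Suppose that, for every cell $C_l$ of every optimal $k$-codebook of $\mathbf v$, the event $E=\{\mathbf v\in C_l\}$ has two properties.*

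*(i) Some affine $f_l$ satisfies $yf_l(\mathbf x)\ge1$ on $E\cap A$ and $f_l(\mathbf x)=0$ on $E\setminus A$.*

*(ii) Every affine $g$ satisfies $\mathbb E[yg(\mathbf x);E\setminus A]=0$ and $|\mathbb E[y\operatorname{sgn}g(\mathbf x);E\setminus A]|\le\eta\,\mathbb P(E\setminus A)$.*

*Put $a^\circ=(1-\mathbb P(A))/2$. Then every $a$ with $|a-a^\circ|\le\epsilon-\eta$ is realized at $k$ within $\epsilon$.*

*Proof.* By Lemma 7, only finitely many partitions need be considered. Fix one, and let $f$ be affine on its cells. By (ii), the probability that $f$ errs and $A$ fails is within $\eta/2$ of $a^\circ$. The function $f^\circ$ assembled from the $f_l$ makes no error on $A$. Hence $|\operatorname{err}^*-a^\circ|\le\eta/2$.

Let $\ell(f)=\mathbb E(1-yf(\mathbf x))_+$. We have $\ell(f^\circ)=2a^\circ$. For any $f$, the contribution of $A^c$ to $\ell(f)$ is at least $\mathbb E[1-yf(\mathbf x);A^c]=2a^\circ$. The contribution of $A$ bounds the error on $A$. Therefore
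$$\operatorname{err}(f)\le a^\circ+\eta/2+\ell(f)-\ell(f^\circ). \tag{6}$$

After minimization over $\mathbf w$, the regularizer in (1) is a positive definite quadratic form in $(\mathbf w_1,\dots,\mathbf w_k)$. Comparison with zero shows that the weights of $\hat f$ have norm $O(\sqrt{nC})$. On a ball of this radius, the Rademacher bound for linear classes [2] makes the empirical and true hinge risks differ uniformly by $O_{\mathbb P}(\sqrt C+n^{-1/2})$. Comparison with $f^\circ$ shows that the empirical hinge risk of $\hat f$ exceeds that of $f^\circ$ by at most $O(1/(nC))$. Thus $\ell(\hat f)\le\ell(f^\circ)+o_{\mathbb P}(1)$, and (6) completes the proof. ∎

Finally, for $k\ge2$, $l\in\{1,\dots,k\}$ and $b\in\{0,1\}$, let $\boldsymbol\omega_k(l,b)$ be the planar unit vector at angle $\pi(2l+b)/k$. If $(l,b)$ is uniform, this vector has a symmetric law. For fixed $l$, its two possible values have inner product at least $1/\sqrt2$ with their unit bisector.

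### 4.2 Proof of Theorem 2

**The clusters.** Let $Z_2,\dots,Z_K$ be independent, with $Z_j$ uniform on $\{1,\dots,j\}$. Let $\mathbf s_j(1),\dots,\mathbf s_j(j)$ be the vertices of a regular simplex in $\mathbb R^{j-1}$ with mean zero and identity covariance. The coordinates of $\mathbf s_j(Z_j)$ form an orthonormal basis of the mean-zero functions of $Z_j$. For small $\tau>0$, set
$$\mathbf v=\big(\sqrt{1-j\tau}\;\mathbf s_j(Z_j)\big)_{j=2}^K .$$

Fix $k$ and first take $\tau=0$. The quantity in (4) is at most $k-1$. Equality requires $k$ nonempty cells whose indicators all have the form $\sum_jh_j(Z_j)$. A sum with two nonconstant terms takes at least three values, so each indicator depends on a single $Z_j$. Cells depending on different variables would intersect. Hence all cells depend on the same $Z_j$, and necessarily $j\ge k$.

For $\tau>0$, such a partition has value $(k-1)(1-j\tau)$ in (4), which is largest at $j=k$. There are finitely many other partitions, and they remain strictly worse for small $\tau$. Fix $\tau$ small enough for all $k\le K$. Then the unique optimal $k$-partition is the partition by $Z_k$.

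**The labels.** Take independent fair bits $b_j$, independent Bernoulli variables $\xi_j$ with means $1-2a_j$, and an independent $\mathbf t$ uniform on the unit ball of $\mathbb R^{K(K-1)/2}$. Define
$$\boldsymbol\theta=\big(\xi_j\,\boldsymbol\omega_j(Z_j,b_j)\big)_{j=2}^K,\qquad\mathbf x=(\mathbf v+\delta\mathbf t,\ \delta yR\boldsymbol\theta).$$
The dimension is $K(K-1)/2+2(K-1)$, as claimed. Pad $\mathbf v$ with zeros, and choose $\delta$ so that Lemma 7 applies for all $k\le K$. This choice does not depend on $\Lambda$, since $R\le1$. Lemma 7 now gives the assertions about the partitions.

For a given $k$, apply Lemma 9 with $A=\{\xi_k=1\}$ and $\eta=\epsilon$, so that $a^\circ=a_k$. On the cell $\{Z_k=l\}$, let $f_l$ be a large multiple of the inner product of the label block indexed by $k$ with the bisector of $\boldsymbol\omega_k(l,0)$ and $\boldsymbol\omega_k(l,1)$. Since $R\ge e^{-\Lambda}$, this gives (i).

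Conditional on $Z_k=l$ and $\xi_k=0$, that block of $\boldsymbol\theta$ vanishes, and the other blocks are independent and symmetric. Also, $\mathbf v+\delta\mathbf t$ has a bounded density. Lemma 8 therefore gives (ii), for all $k$ and $l$ at once, when $\Lambda$ is large. ∎

### 4.3 Proof of Theorem 3

We build two chains of point pairs that compete for centers. The first carries the labels. The second stores the prescribed curve and determines how many centers the first receives.

Put $N=ML$ and $\alpha=\epsilon/4$. Choose $m_j\in\{1,\dots,M\}$ with
$$\big|\tfrac12(1-m_j/M)-a_j\big|\le\tfrac1{2M}.$$
Define two functions from $\{0,\dots,N\}$ to $\{0,1\}$. Let $H$ be the indicator of $\{L,2L,\dots,ML\}$, and let $G$ be the indicator of $\{(M-m_j)L+j:0\le j<L\}$. Reducing modulo $L$ shows that
$$u+t=N+j\ \text{ and }\ H(u)=G(t)=1\iff u=m_jL\ \text{ and }\ t=(M-m_j)L+j. \tag{7}$$

**The chains.** Let $\mathbf e_1,\mathbf e_2,\dots$ alternate between $(1,0)$ and $(0,1)$. Put $\mathbf o_1=\mathbf 0$ and $\mathbf o_{i+1}=\mathbf o_i+19\mathbf e_i$. The first chain consists of the $N$ pairs $\mathbf o_i\pm\mathbf e_i$, with unit mass at each point. The second is a distant copy, with lengths multiplied by $\alpha^{-1/2}$ and masses by $\alpha$. This scaling preserves K-means costs. Let $\mu$ be the resulting measure on $4N$ points.

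Fix $k=3N+j$ with $0\le j<L$. If the chains are far enough apart, no optimal cell meets both. By (5), the optimal cost is $2(4N-k)$, and it is attained exactly when every cell is a singleton or one of the pairs. Thus an optimal codebook *splits* $N+j$ pairs, placing a center at both points, and places one center at the midpoint of each other pair. Every choice of $N+j$ pairs is optimal.

**Breaking the ties.** For $i<N$, introduce a *link* at $\mathbf z_i=\mathbf o_i+10\mathbf e_i$. Its squared distances to the nearest centers of the two adjacent pairs are as follows.

| | split | unsplit |
|---|---|---|
| pair $i$ | 81 | 100 |
| pair $i+1$ | 82 | 81 |

All other centers are farther away. So the link costs 81 per unit mass, except that it costs 82 when pair $i$ is unsplit and pair $i+1$ is split. Call this exception an *inversion*.

Define a signed measure $\nu$. On the first chain it puts mass $5N$ at each link and mass $(H(i)-H(i-1))/2$ at each point of pair $i$. On the second chain it is the scaled copy of this measure, with $G$ in place of $H$. Let $s_i,s_i'\in\{0,1\}$ indicate the split pairs of the two chains. On $\mu$-optimal codebooks, the cost $\Phi_\nu(c)=\int\|\mathbf x-c(\mathbf x)\|^2d\nu$ equals a constant plus
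$$5N\cdot\#\{\text{inversions}\}-\sum_is_i\big(H(i)-H(i-1)\big)-\sum_is_i'\big(G(i)-G(i-1)\big).$$

The two sums together have absolute value at most $2N$, so a minimizer has no inversion. It therefore splits the first $u$ pairs of the first chain and the first $t$ pairs of the second, with $u+t=N+j$. The sums telescope to $H(u)+G(t)$ plus a constant. By (7), the minimizer is unique up to the order of its centers, and it has $u=m_jL$. Call it $c^{(j)}$.

For small $\tau>0$, the measure $\mu+\tau\nu$ is positive. Let $c_\tau$ be optimal for it. Comparison with a $\mu$-optimal codebook $c$ gives
$$\Phi_\mu(c_\tau)+\tau\Phi_\nu(c_\tau)\le\Phi_\mu(c)+\tau\Phi_\nu(c),\qquad\text{and hence}\quad\Phi_\nu(c_\tau)\le\Phi_\nu(c).$$
By compactness, every limit point of $c_\tau$ as $\tau\to0$ minimizes $\Phi_\mu$, and minimizes $\Phi_\nu$ subject to that. So it is $c^{(j)}$, up to order.

For small $\tau$, consequently, every optimal codebook groups the points of the pairs as $c^{(j)}$ does. It also assigns each link to a center that is nearest to that link in $c^{(j)}$. In particular, the cell of a point of a split pair $i$ contains no other atom, except possibly $\mathbf z_i$.

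Let $\mathbf v$ have the normalized law $\mu+\tau\nu$. Let $A_j$ be the event that $\mathbf v$ belongs to one of the first $m_jL$ pairs of the first chain. As $\tau\to0$, the probability of $A_j$ tends to $m_j/(M(1+\alpha))$, and the largest cell probability has upper limit at most $1/(N(1+\alpha))<4/k$. Fix $\tau$ so small that, for all $j$, the optimal codebooks are 4-balanced and
$$\big|\tfrac12(1-\mathbb P(A_j))-a_j\big|\le3\epsilon/4 .$$

**The labels.** If $\mathbf v=\mathbf o_i+\sigma\mathbf e_i$ is a point of the first chain, with $\sigma=\pm1$, set
$$\mathbf x=\mathbf v+\delta T\mathbf e_i+\delta yR\sigma\,\mathbf e_i^\perp .$$
Here $T$ is independent and uniform on $[-1,1]$, and $\mathbf e_i^\perp$ is a unit normal to $\mathbf e_i$. At all other atoms, set $\mathbf x=\mathbf v$. Choose $\delta$ so that Lemma 7 applies for all $j$. The balance then carries over to $\mathbf x$.

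Apply Lemma 9 with $A=A_j$ and $\eta=\epsilon/4$. In the cell of a split point $\mathbf o_i+\sigma\mathbf e_i$ of the first chain, take
$$f_l(\mathbf x)=\delta^{-1}e^\Lambda\sigma(\mathbf x-\mathbf o_i)^\top\mathbf e_i^\perp .$$
It has margin at least one on the perturbed point and vanishes at $\mathbf z_i$. In all other cells take $f_l=0$. This proves (i).

The part of any cell outside $A_j$ consists of atoms with $\mathbf x=\mathbf v$ and possibly a whole unsplit pair of the first chain. The former contribute zero to both expectations in (ii). On the pair, $\sigma$ is symmetric because its two points have equal mass. Lemma 8, with $\mathbf u=\sigma+\delta T$ and $\boldsymbol\theta=\delta\sigma$, gives (ii) for large $\Lambda$. ∎

### 4.4 Proof of Theorem 4

Let $\mathcal U$ be a subspace of dimension $q\ge1$, and let $\boldsymbol\zeta$ be the sum of an orthonormal basis of $\mathcal U$ with independent uniform signs. Then $\|\boldsymbol\zeta\|^2=q$. For $\mathbf z\in\mathcal U$ we have $\mathbb E(\boldsymbol\zeta^\top\mathbf z)^4\le3\|\mathbf z\|^4$. The Paley–Zygmund inequality and symmetry give
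$$\mathbb P\big(\boldsymbol\zeta^\top\mathbf z\ge\|\mathbf z\|/2\big)\ge3/32. \tag{8}$$

In the next two lemmas, $c$ is an optimal codebook of size $k\ge2$ and $\Delta$ is the least distance between its centers.

**Lemma 10.** *Let $b(\mathbf x)$ be the least distance from $\mathbf x$ to a bisector between $c(\mathbf x)$ and another center. With $r=\min(d,k-1)$, we have $\mathbb P(b(\mathbf x)\le s)\le86rs/\Delta$ for all $s>0$.*

*Proof.* Translating all centers by $\mathbf u$ cannot lower the cost. Since centers are cell means, $\mathbb E\|\mathbf x-\mathbf u-c(\mathbf x)\|^2=\Phi(c)+\|\mathbf u\|^2$. Hence
$$\mathbb E\Big[\|\mathbf x-\mathbf u-c(\mathbf x)\|^2-\min_j\|\mathbf x-\mathbf u-\mathbf c_j\|^2\Big]\le\|\mathbf u\|^2, \tag{9}$$
and the integrand is nonnegative.

Suppose $c(\mathbf x)=\mathbf c_i$ and the bisector with $\mathbf c_j$ attains $b(\mathbf x)\le s$. Let $\mathbf e$ be the unit vector from $\mathbf c_i$ toward $\mathbf c_j$. The integrand is at least $2\|\mathbf c_j-\mathbf c_i\|(-\mathbf u^\top\mathbf e-b(\mathbf x))$.

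Take $\mathcal U$ to be the span of the differences of the centers, and let $\mathbf u=4s\boldsymbol\zeta$. By (8), the integrand is at least $2\Delta s$ with probability at least $3/32$ over $\mathbf u$. Averaging (9) gives $\frac3{16}\Delta s\,\mathbb P(b(\mathbf x)\le s)\le16rs^2$. ∎

**Lemma 11.** *Suppose $c$ is $\beta$-balanced, and let $P$ be the orthogonal projection onto a subspace of dimension $q\ge1$. For all $s>0$,*
$$\mathbb P\big(\|P(\mathbf x-c(\mathbf x))\|\ge s\big)\le43q\beta\Delta^2/s^2 .$$

*Proof.* Delete one of two centers at distance $\Delta$ and assign its cell to the other. This raises the cost by at most $\beta\Delta^2/k$. Now insert a center at any point $\mathbf z$. Since the deletion only increased distances, the insertion lowers the cost by at least
$$\mathbb E\big(\|\mathbf x-c(\mathbf x)\|^2-\|\mathbf x-\mathbf z\|^2\big)_+ .$$
By optimality, this expectation is at most $\beta\Delta^2/k$.

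Take $\mathbf z=\mathbf c_l+t\mathbf e$, where $\mathbf e$ is a unit vector and $t>0$. The integrand is at least $t^2$ when $\mathbf x\in C_l$ and $\mathbf e^\top(\mathbf x-\mathbf c_l)\ge t$. Summing over $l$ gives
$$\mathbb P\big(\mathbf e^\top(\mathbf x-c(\mathbf x))\ge t\big)\le\beta\Delta^2/t^2 .$$
Put $\mathbf e=\boldsymbol\zeta/\sqrt q$ and $t=s/(2\sqrt q)$, and average using (8). The resulting constant is $128/3<43$. ∎

We now prove (2). Given $f$ affine on the cells of $c$, give each cell of $c'$ the affine piece that $f$ uses at that cell's center. The two functions agree whenever $c(c'(\mathbf x))=c(\mathbf x)$. This proves the first inequality.

Let $\Delta$ and $\Delta'$ be the least center distances of $c$ and $c'$. Let $P$ project onto the span of the differences of the centers of $c$. If $c(c'(\mathbf x))\ne c(\mathbf x)$, then the segment from $\mathbf x$ to $c'(\mathbf x)$ meets a bisector of $c(\mathbf x)$ and another center. Thus $\|P(\mathbf x-c'(\mathbf x))\|\ge b(\mathbf x)$. Apply Lemma 10 to $c$ and Lemma 11 to $c'$, with $s=(\beta\Delta\Delta'^2)^{1/3}$. We obtain
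$$\mathbb P\big(c(c'(\mathbf x))\ne c(\mathbf x)\big)\le129\,r\beta^{1/3}(\Delta'/\Delta)^{2/3}. \tag{10}$$

It remains to compare $\Delta'$ with $\Delta$. Apply Lemma 11 to both codebooks with $P$ the identity. Since $43/14^2<1/4$, with probability at least $1/2$ we have
$$\|c'(\mathbf x)-c(\mathbf x)\|\le14\sqrt{d\beta}\,(\Delta+\Delta').$$
By balance, at least $k'/(2\beta)$ centers of $c'$ lie this close to a center of $c$. The open balls of radius $\Delta'/2$ around them are disjoint, so comparing volumes gives
$$\frac{k'}{2\beta}\le k\Big(1+28\sqrt{d\beta}\,\big(1+\tfrac\Delta{\Delta'}\big)\Big)^d\le k\Big(57\sqrt{d\beta}\,\max\big\{1,\tfrac\Delta{\Delta'}\big\}\Big)^d .$$

Put $\gamma=57\sqrt{d\beta}\,(2\beta k/k')^{1/d}$. If $\gamma\ge1$, the right side of (2) exceeds one. If $\gamma<1$, the last display gives $\Delta'/\Delta\le\gamma$. Substituting in (10) and using $129\cdot57^{2/3}<2000$ proves (2). ∎

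### 4.5 Proof of Theorem 5

The idea is to find many well separated points whose variance is small in every direction. A few centers then ignore these points, while $k'$ centers separate them and nothing else.

**A packing.** Draw $2k'$ independent uniform points from the ball in $\mathbb R^m$ centered at the origin with radius $\rho$, where $\rho^2=2m/(5k)$. Their second-moment matrix is $\boldsymbol\Sigma=\frac{\rho^2}{m+2}\mathbf I\prec\frac{0.4}k\mathbf I$. Its empirical version satisfies $\mathbb E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F^2\le\rho^4/(2k')$. Hence
$$\mathbb P\Big(\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F>\frac1{2k}\Big)\le\frac{8m^2}{25k'}<\frac12 .$$

The expected number of pairs at distance at most 2 is at most $2k'^2(2/\rho)^m\le k'/2$. With positive probability, therefore, there are at most $k'$ such pairs and $\hat{\boldsymbol\Sigma}\prec\frac{0.9}k\mathbf I$. Delete a point from each such pair, and delete further points until exactly $k'$ remain. Let $\mathbf p$ be uniform on the remaining points. Its atoms are at mutual distances greater than 2, and its covariance is at most $2\hat{\boldsymbol\Sigma}\prec\frac2k\mathbf I$.

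**The clusters.** Let $Z$ be uniform on $\{1,\dots,k\}$ and independent of $\mathbf p$. Let $\mathbf s(1),\dots,\mathbf s(k)$ form a regular simplex of edge length 2 in $\mathbb R^{k-1}$. The covariance of $\mathbf s(Z)$ is $\frac2k\mathbf I$. Put $\mathbf v=(\mathbf s(Z),\mathbf p)$, and rotate $\mathbf p$ so that its coordinates are uncorrelated.

With $k$ cells, the quantity in (4) is at most $2(k-1)/k$. Equality holds only if $S$ is the space of mean-zero functions of $Z$. So the unique optimal $k$-partition is the partition by $Z$.

With $k'$ cells, give each of the $kk'$ atoms unit mass. By (5), the cost is at least $2(kk'-k')$. Equality holds only if there are $k'$ nonempty cells and $\mathbf p$ is constant on each. So the unique optimal $k'$-partition is the partition by $\mathbf p$. Both partitions are 1-balanced.

**The labels.** Let $b$ be a fair bit and let $\mathbf t$ be uniform on the unit ball of $\mathbb R^{d-2}$, both independent of everything else. Set
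$$\mathbf x=\big(\mathbf v+\delta\mathbf t,\ \delta yR\,\boldsymbol\omega_k(Z,b)\big),$$
with $\delta$ small enough for Lemma 7 at both sizes. We apply Lemma 9 with $\eta=\epsilon$.

At size $k$, let $A$ be the whole space. The bisector functions of Section 4.2 give (i), and (ii) is vacuous. At size $k'$, let $A$ be empty and $f_l=0$. Conditional on $\mathbf p$, the vector $\boldsymbol\omega_k(Z,b)$ is symmetric, so Lemma 8 gives (ii) for large $\Lambda$. The realized values are $0$ and $1/2$. ∎

## 5 Conclusions and Future Work

We showed that, with exact K-means, the large-sample error of CSVM can follow any curve in $[0,1/2]$ over $k=2,\dots,K$, even with clusters of equal probability. The same happens in the plane on a window of values of $k$. The stability observed in [9] must therefore rely on properties of the data or of the clustering heuristic, since global regularization alone cannot supply it. For balanced optimal clusterings and fixed $k$, the best cellwise affine classifier is guaranteed to recover its accuracy once there are $(\Theta(d))^{d/2}$ clusters, and this order is sharp.

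Our results do not cover the local optima returned by Lloyd's algorithm. We also leave open the least dimension in which all curves on $\{2,\dots,K\}$ occur with balanced clusters, and the leading constant of $\log(k^\star/k)$ when $k$ grows with $d$.
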